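# POOLED REGRET IN QUANTUM CVAR BANDITS: A SQUARE-ROOT BARRIER AND A POLYNOMIAL PRICE FOR CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum algorithms for conditional value-at-risk (CVaR) bandits have polylogarithmic regret when regret is a sum of arm gaps. A sum of gaps does not control the lower tail of the rewards a learner generates, because mixing two good arms can give a bad tail. We study *pooled regret*, which applies CVaR to the mixture of all arms played. For $K$ arms, tail level $\alpha\le1/4$ and horizon $T\ge K/\alpha^2$, we prove the following minimax rates, up to logarithmic factors. If every query names one arm, the rate is $\sqrt{KT}\,\alpha^{-3/4}$. If $K$ is fixed and queries may superpose arms, each arm being charged its squared amplitude, the expected regret falls to $\sqrt{T/\alpha}$. In that setting the best bound holding with probability $1-\delta$, for $\delta\le1/20$, is $\sqrt{T/(\alpha\max\{\delta,\sqrt\alpha\})}$. Superposition therefore helps even with two arms, but its advantage decays polynomially as $\delta$ shrinks and is gone at $\delta=\sqrt\alpha$. The main lower bound chains adversary inequalities along a path of instances whose endpoint depends on the learner's measurement outcomes.

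## 1 INTRODUCTION

A risk-sensitive bandit ranks its arms by the average of their worst $\alpha$-fraction of rewards, written $\mathrm{CVaR}_\alpha$. Jannapureddy & Tseng (2026) estimate this quantity to accuracy $\varepsilon$ with $\widetilde O(1/(\sqrt\alpha\,\varepsilon))$ quantum queries. They deduce a bound of $\widetilde O(K/\sqrt\alpha)$ on the additive regret $\sum_t\Delta_{I_t}$. The reason is a cancellation: an arm of gap $\Delta$ is queried about $1/(\sqrt\alpha\Delta)$ times, and each query costs $\Delta$.

Their proofs avoid assuming that CVaR is linear, but the additive definition of regret treats it as linear. Suppose a learner divides its rounds between two arms of equal CVaR and different quantiles. Its additive regret is zero, yet its rewards, taken together, can have a much worse tail than either arm. Cassel et al. (2018) therefore evaluate the risk criterion on the mixture of the arms played. We call the result *pooled regret*. For the mean, the two definitions coincide.

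We ask how far the quantum regret guarantee can be extended to pooled regret. The cancellation fails, since one query to an almost optimal arm can cost about $1/\alpha$. The costs are also asymmetric. Trying a low-quantile arm and then abandoning it costs up to order $1/\alpha$ per query, whereas the reverse costs only $O(1)$. A quantum learner can exploit this by testing the dangerous arm with very small amplitude, as in interaction-free measurement. Our main result determines how reliably this can be done.

**Table 1.** Regret for $\alpha\le1/4$, $T\ge K/\alpha^2$ and $\delta\le1/20$. The last three rows are minimax rates proved here.

| Regret | Queries | Guarantee | Rate |
|---|---|---|---|
| additive | named | expectation or probability $1-\delta$ | $\widetilde O(K/\sqrt\alpha)$ (Jannapureddy & Tseng) |
| pooled | named | expectation or probability $1-\delta$ | $\widetilde\Theta(\sqrt{KT}\,\alpha^{-3/4})$ |
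| pooled | superposed, $K$ fixed | expectation | $\widetilde\Theta(\sqrt{T/\alpha})$ |
| pooled | superposed, $K$ fixed | probability $1-\delta$ | $\widetilde\Theta\big(\sqrt{T/(\alpha\max\{\delta,\sqrt\alpha\})}\big)$ |

**Contributions.** In the parameter range of Table 1, we give:

- A lower bound of order $\sqrt{KT}\alpha^{-3/4}$ for learners that name an arm at each query, even with unlimited quantum memory (Theorem 3).
- A CVaR test that barely touches an arm it rejects (Lemma 1). It yields a superposed learner with expected pooled regret $\widetilde O(\sqrt{KT/\alpha})$ (Theorem 2).
- A tradeoff between typical and high-confidence regret for all superposed learners (Theorem 4). For fixed $K$ it gives the last two rows of Table 1. It also shows that near-optimal expected regret forces a heavy regret tail (Corollary 5).

## 2 PRELIMINARIES

**Risk-sensitive bandits.** There are $K\ge2$ arms with finitely supported reward laws $\nu_i$ on $[0,1]$. Throughout, $0<\alpha\le1/4$. Following Rockafellar & Uryasev (2000),
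$$C_i:=\mathrm{CVaR}_\alpha(\nu_i)=\max_{r\in[0,1]}\phi_i(r),\qquad \phi_i(r):=r-\tfrac1\alpha\,\mathbb E_{X\sim\nu_i}(r-X)_+ .$$
The maximum is attained at the quantile $q_i:=\inf\{r:\nu_i([0,r])\ge\alpha\}$. Put $C^\star=\max_iC_i$. Ties are allowed.

**Quantum access model.** Arm $i$ is given by a unitary with $O_i|0\rangle=\sum_x\sqrt{\nu_i(x)}|x\rangle|g_{i,x}\rangle$, for arbitrary unit vectors $|g_{i,x}\rangle$. A query applies $\sum_i|i\rangle\langle i|\otimes O_i$, its inverse, or a controlled version of either.

In each of $T$ rounds, the learner performs an arbitrary oracle-independent quantum operation, records its classical outcome, and makes one query. It knows $K$, $T$ and $\alpha$, and may keep quantum memory. A learner is *named* if the record specifies the arm of every query. This is the model of Jannapureddy & Tseng's regret theorem. An unrestricted learner is called *superposed*.

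**Pooled regret.** Let $w_{t,i}$ be the probability, given the record so far, that measuring the index register of query $t$ would return $i$. The *exposure* of arm $i$ is the random variable $N_i=\sum_tw_{t,i}$. For a named learner it is the number of queries to $i$. Define
$$\mathrm{Reg}:=T\Big(C^\star-\mathrm{CVaR}_\alpha\Big(\sum_i\tfrac{N_i}T\nu_i\Big)\Big)=\min_{r\in[0,1]}\sum_iN_i\big(C^\star-\phi_i(r)\big).\tag{1}$$
For classical learners, $\mathbb E\,\mathrm{Reg}/T$ is the pseudo regret of Cassel et al. We always have
$$\sum_iN_i(C^\star-C_i)\le\mathrm{Reg}\le T,\qquad C^\star-\phi_i(r)\le2/\alpha.$$

**Two subroutines.** We use the following results as black boxes. Each fails with probability at most a chosen $\gamma\le1/2$.

- *CVaR estimation* (Jannapureddy & Tseng, 2026, Lemma 2). For $\varepsilon\le1$, $\mathrm{Est}(i,\varepsilon)$ returns $C_i$ to within $\varepsilon$ using at most $\mathrm{polylog}(1/(\alpha\varepsilon\gamma))/(\sqrt\alpha\,\varepsilon)$ queries. Their condition $\alpha\varepsilon\le10^{-2}$ is met by running at accuracy $\min\{\varepsilon,1/25\}$.
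- *Quantile estimation* (Hamoudi, 2021, Theorem 3.4, applied to $-X$). There is a universal $\kappa\in(0,1)$ such that, for $p\in(0,1)$, $O(\log(1/\gamma)/\sqrt p)$ queries return a number between the $\kappa p$-quantile and the $p$-quantile.

Taking $p=\alpha/\kappa$ in the second gives a number $\hat q_i$ with
$$q_i\le\hat q_i,\qquad \nu_i([0,\hat q_i))\le\alpha/\kappa.\tag{2}$$
If $\alpha\ge\kappa$, take $\hat q_i=1$. Tildes hide polylogarithmic factors in $K$, $T$, $1/\alpha$, and the inverse accuracies and failure probabilities.

## 3 A CVAR TEST WITH SMALL EXPOSURE

The basic primitive compares a challenger $j$ with a threshold $c$ while an incumbent $i$ carries most of the query weight.

**Lemma 1 (Low-exposure test).** *Let $i\ne j$, $c\in\mathbb R$ and $\eta,\gamma\in(0,1/2]$. There is a procedure $\mathrm{Test}(i,j,c,\eta)$ that makes between $1/\eta$ and $\widetilde O(1/(\sqrt\alpha\,\eta))$ queries, all supported on arms $i$ and $j$, with these properties.*

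*(a) If $C_j\ge c$, it passes with probability at least $1-\gamma$.*

*(b) If $C_j\le c-\eta$, it rejects with probability at least $1-\gamma$. Moreover, every query has weight at most $18\eta^2/d^2$ on arm $j$, where $d=\min\{1,c-C_j\}$.*

The test starts from a tiny rotation of $|i\rangle$ toward $|j\rangle$ and applies CVaR comparisons of increasing accuracy. Each comparison doubles the rotation if the challenger may be above the threshold, and cancels it otherwise. A challenger far below the threshold is cancelled while its amplitude is still small. Appendix A gives the circuit and the proof.

## 4 BANDIT ALGORITHMS

**Theorem 2 (Upper bounds).** *Let $\delta\in(0,1/2]$.*

*(a) There is a named learner with $\mathrm{Reg}=\widetilde O(\sqrt{KT}\,\alpha^{-3/4})$, in expectation and with probability $1-\delta$.*

*(b) If $T\ge K/\alpha^2$, there is a superposed learner with $\mathbb E\,\mathrm{Reg}=\widetilde O(\sqrt{KT/\alpha})$.*

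*(c) If $T\ge K/\alpha^2$, there is a superposed learner, tuned to $\delta$, that with probability $1-\delta$ has*
$$\mathrm{Reg}=\widetilde O\Bigg(\sqrt{\frac{KT}{\alpha\max\{\delta,\sqrt\alpha\}}}\Bigg).$$

Part (a) estimates every arm and then commits. The improvements come from the following algorithm, which is stopped after $T$ queries.

> **Algorithm 1** (accuracy $\varepsilon\in[1/T,1]$). Run all subroutines with $\gamma=(KT)^{-4}$. Put $L=\ln(1/\gamma)$ and $\varepsilon_k=2^{-k}\varepsilon$.
>
> **Sort.** Compute the $\hat q_i$ and relabel the arms so that $\hat q_1\ge\dots\ge\hat q_K$. Set $i\leftarrow1$ and $b\leftarrow\mathrm{Est}(1,\varepsilon)$.
>
> **Stage 0.** For $j=2,\dots,K$, draw a standard exponential variable $E_j$ and fix $c_j=b+(L+1-E_j)\varepsilon$. If $\mathrm{Test}(i,j,c_j+\varepsilon,\sqrt\alpha\,\varepsilon)$ passes, set $i\leftarrow j$ and $b\leftarrow\mathrm{Est}(j,\varepsilon)$.
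>
> **Stage $k=1,2,\dots$** For each $j>i$ in increasing order, set $i\leftarrow j$ if $\mathrm{Test}(i,j,c_j+\varepsilon_k,\sqrt\alpha\,\varepsilon_k)$ passes. If $i=K$, play arm $K$ until the end.

Sorting makes every arm before the final incumbent cheap. Stage 0 already finds a nearly optimal arm, but it may heavily expose a borderline challenger and then reject it. The later stages repair this by eventually promoting that challenger or a later one. The exponential perturbations make a late final promotion unlikely. The proof is in Appendix B.

## 5 LOWER BOUNDS

The hard instances use two kinds of arm.

- A *bold* arm has mass $3\alpha/4$ at $0$ and the rest at $1$. Its CVaR is $1/4$.
- A *capped* arm with parameter $|x|\le1/16$ has mass $\alpha(1/2-2x)$ at $0$ and the rest at $1/2$. Its CVaR is $1/4+x$.

The functions $\phi$ are linear on $[0,1/2]$ and on $[1/2,1]$, with $\phi(0)=0$ and
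$$\phi_{\rm bold}(\tfrac12)=\tfrac18,\quad\phi_{\rm bold}(1)=\tfrac14,\quad\phi_{\rm cap}(\tfrac12)=\tfrac14+x,\quad\phi_{\rm cap}(1)=\tfrac34+x-\tfrac1{2\alpha}\le\tfrac14-\tfrac1{3\alpha}.\tag{3}$$
So the minimum in (1) is attained at $r=1/2$ or $r=1$.

The capped oracle $O^x$ is a fixed preparation of the reward $1/2$, followed by a rotation toward the reward $0$ through the angle $\arcsin\sqrt{\alpha(1/2-2x)}$. The derivative of this angle is at most $2\sqrt\alpha$ in absolute value, so
$$\|O^x-O^{x'}\|\le2\sqrt\alpha\,|x-x'|.\tag{4}$$

**Theorem 3 (Named learners).** *For every $T$ and every named learner, there is an instance on which, with probability greater than $1/10$,*
$$\mathrm{Reg}\ge\min\Big\{\frac T{16},\ \sqrt{\frac{(K-1)T}{1000}}\;\alpha^{-3/4}\Big\}.$$

**Theorem 4 (Superposed learners).** *There is a universal $c_0>0$ with the following property. Let $T\ge\alpha^{-2}$, $0<\delta\le1/20$ and $R_0,R\ge1$. Suppose a superposed learner satisfies*
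$$\mathbb P(\mathrm{Reg}>R_0)\le1/20\quad\text{and}\quad\mathbb P(\mathrm{Reg}>R)\le\delta$$
*on every instance. Then*
$$R_0R\ \ge\ \frac{c_0\,T}{\alpha\max\{\delta,\sqrt\alpha\}\log^2T}.$$

**Corollary 5.** *Fix $K\ge2$, and let $T\ge K/\alpha^2$ and $0<\delta\le1/20$. For superposed learners:*

*(i) The minimax expected pooled regret is $\widetilde\Theta(\sqrt{T/\alpha})$.*

*(ii) The smallest bound that can be guaranteed with probability $1-\delta$ is $\widetilde\Theta\big(\sqrt{T/(\alpha\max\{\delta,\sqrt\alpha\})}\big)$.*

*(iii) Suppose $\delta\ge\sqrt\alpha$ and a learner has worst-case expected regret at most $B\sqrt{T/\alpha}$, with $B\ge1$. Then every bound $R\ge1$ that it guarantees on all instances with probability $1-\delta$ satisfies $R=\Omega\big(\sqrt{T/\alpha}\,/(B\delta\log^2T)\big)$.*

*Proof.* The upper bounds are Theorem 2. For (ii), take $R_0=R$ in Theorem 4. By Markov's inequality, twenty times any bound on the expected regret is a valid $R_0$. This gives (iii), and it gives (i) on taking $R=R_0$ and $\delta=1/20$. □

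Part (iii) says that, for a learner with near-optimal expected regret, Markov's inequality is tight up to logarithms down to probability $\sqrt\alpha$.

Lemma 1 separates two fixed instances at a cost only polylogarithmic in the failure probability. The polynomial dependence in Theorem 4 comes from the instances between them. Low regret requires the exposure of the capped arm to be either very small or nearly total. The next lemma shows that exposure cannot switch sharply between these cases as the instance varies. It applies to any oracles.

**Lemma 6 (Intermediate exposure is unavoidable).** *Let $m=2^\ell$. Let instances $0,\dots,m$ differ only in the oracle of one arm, with consecutive oracles at operator distance at most $\theta/m$. Let $N$ be that arm's exposure in the first $\tau$ rounds. Suppose $\mathbb P_0(N\le\Lambda)\ge19/20$, $\mathbb P_m(N\le\Lambda)\le1/20$, and*
$$\max\Big\{(\ell+1)^2\theta\Lambda,\ \ \frac{\theta^2\Lambda\tau(1+\ln\tau)}{m^2},\ \ \frac{m\Lambda}\tau\Big\}\le10^{-5}.\tag{5}$$
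*Then $\sum_{k=1}^m\mathbb P_k(\Lambda<N\le\tau/2)\ge1/2$.*

*Proof idea.* Fix a measurement record and walk through the instances until the first one on which that record has exposure above $\Lambda$. A maximal inequality shows that the learner's state changes little before this point. The last step is the difficult one, because the learner can make an adaptive attempt to sharpen the transition at each of the $m$ locations. These attempts occupy disjoint time intervals, so they share a single budget $\tau$. Appendices C to E give the complete lower-bound proofs.

## 6 IMPLICATIONS AND LIMITATIONS

**Superposition as a resource.** Superposing arms is usually associated with a Grover-type saving in $K$. Under pooled regret it also improves the exponent of the tail level, already for two arms.

**Confidence cannot be boosted cheaply.** Repetition corrects a wrong estimate, but it does not undo exposure. For fixed $K$ and $\delta\le\min\{\sqrt\alpha,1/20\}$, estimating and then committing is optimal up to logarithms in the range of Table 1.

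**Limitations.** (i) Our results concern pooled regret and do not contradict the additive bound of Jannapureddy & Tseng. (ii) The superposed results rely on charging squared amplitudes. Theorem 3 and Theorem 2(a) need no such convention. (iii) We do not determine the dependence on $K$ for superposed learners, their rates for $T<K/\alpha^2$, or the logarithmic factors.

## 7 RELATED WORK

**Risk-sensitive bandits.** Definition (1) comes from Cassel et al. (2018), who point out that summing gaps can understate regret. Sani et al. (2012) and Vakili & Zhao (2016) study the analogous mean-variance regret, and the latter prove a classical worst-case lower bound of order $T^{2/3}$. Their mechanism, nearly tied arms that are costly to mix, underlies Theorem 3. Fan & Glynn (2021) show that optimized classical bandit algorithms have heavy regret tails, through a different mechanism.

**Quantum bandits.** For the mean, Wan et al. (2023) obtain regret logarithmic in $T$, and Liu et al. (2026) prove an $\Omega(K\log(T/K))$ lower bound. For CVaR, Jannapureddy & Tseng (2026) treat estimation, best-arm identification and additive regret. Zhang et al. (2026) use bomb testing to avoid unsafe actions in quantum linear bandits. We know of no earlier quantum bounds for pooled CVaR regret.

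**Interaction-free measurement.** Probing with small amplitude originates with Elitzur & Vaidman (1993) and Kwiat et al. (1995). Mitchison & Jozsa (2001) and Lin & Lin (2014) apply it to computation. Exposure is a record-dependent form of the Las Vegas query complexity of Belovs & Yolcu (2023). The two-instance inequality in Lemma 7 below is a version of their adversary bound and of the absorption bounds of Massar et al. (2001). Lemma 6 is the new ingredient.

**Techniques.** The recursion in Lemma 1 is modelled on Høyer et al. (2003) and on concatenated dynamical decoupling (Khodjasteh & Lidar, 2005). Random thresholds appear in replicable learning (Impagliazzo et al., 2022), and we use exponential perturbations much as Kalai & Vempala (2005) do. Step 1 of Appendix D is the Rademacher–Menshov dyadic argument.

## 8 CONCLUSION AND FUTURE WORK

When CVaR is applied to everything a learner plays, worst-case quantum regret grows as $\sqrt T$, up to logarithms. For a fixed number of arms and long horizons, the optimal exponent of $1/\alpha$ moves from $1/2$ to $3/4$ as the required confidence increases. The main open question is whether a Grover-type saving in $K$ can be combined with the full saving in $\alpha$.

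## A PROOF OF LEMMA 1

**Construction.** Choose $n$ with $1\le2^{n-1}\eta<2$, and put $\eta_k=2^{n-1-k}\eta$ for $0\le k<n$. Define $\gamma'$ by $2^{n+2}\sqrt{\gamma'}=\min\{\sqrt\gamma,\eta\}$.

Let $W_k$ run the CVaR estimator, with accuracy $\eta_k/3$ and failure probability $\gamma'$, on the arm held in the index register. Defer its measurements and pad it to a fixed number of queries. Then $W_k$ is a unitary that leaves the index unchanged throughout. Each level $k$ has its own workspace, initially zero.

Let $S_k$ multiply by $-1$ the basis states whose index is $j$ and whose estimate exceeds $c-\eta_k/2$. Put $V_k=W_k^\dagger S_kW_k$. This is an involution, and it is exactly the identity on index $i$.

Let $Z$ be the sign flip of $|j\rangle$. On unit vectors whose level-$k$ workspace is zero:

- if $C_j\ge c$, then $V_k$ agrees with $Z$ up to error $2\sqrt{\gamma'}$;
- if $C_j\le c-\eta_k$, then $V_k$ agrees with the identity up to error $2\sqrt{\gamma'}$.

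Let $G(\beta)$ rotate $|i\rangle$ toward $|j\rangle$ through the angle $\beta$. Define
$$U_0=G(\pi/2^{n+1}),\qquad U_{k+1}=V_kU_k^\dagger V_kU_k.$$
The test applies $U_n$ to $|i\rangle|0\rangle$, measures the index, and passes if the result is $j$.

**Cost.** The gate $V_k$ occurs $2^{n-k}$ times and costs $\widetilde O(1/(\sqrt\alpha\,\eta_k))$ queries. So each of the $n$ levels costs $\widetilde O(1/(\sqrt\alpha\,\eta))$. Level $0$ alone makes at least $2^n\ge1/\eta$ queries.

**Idealization.** Suppose that, at some levels, we replace every $V_k$ by its ideal value, $Z$ or the identity. In the modified circuit the workspaces of those levels stay zero. There are fewer than $2^{n+1}$ gates $V_k$ in all. By telescoping, the true and modified states differ by at most $\min\{\sqrt\gamma,\eta\}$ between any two gates.

**Part (a).** Replace every $V_k$ by $Z$. Since $ZG(-\beta)ZG(\beta)=G(2\beta)$, we get $U_n=G(\pi/2)$. The modified test passes with certainty, so the true test errs with probability at most $\gamma$.

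**Part (b).** Let $k$ be the first level with $\eta_k\le c-C_j$. It exists because $\eta_{n-1}=\eta$, and it satisfies $\eta_k\ge d/2$. Replace only this $V_k$ by the identity. Then $U_{k+1}=U_k^\dagger U_k=I$, whatever the lower levels do.

The modified circuit is a sequence of blocks $U_{k+1}^{\pm1}$ and gates $V_{k'}$ with $k'>k$. Each of these fixes $|i\rangle|0\rangle$. So the modified test rejects with certainty, and the true test errs with probability at most $\gamma$.

Inside a block, the norm of the component with index $j$ changes only at its $2^{k+1}$ rotations. That norm is therefore at most
$$2^{k+1}\cdot\frac\pi{2^{n+1}}=\frac{\pi\eta}{2\eta_k}\le\frac{\pi\eta}d.$$
In the true circuit it is at most $\pi\eta/d+\eta\le(\pi+1)\eta/d$. Finally, $(\pi+1)^2<18$. □

## B PROOF OF THEOREM 2

**Part (a).** Estimate every arm to accuracy $\varepsilon$, with $\gamma=\min\{\delta,1/T\}/K$. Then play the arm $i$ with the largest estimate. If all estimates are accurate, taking $r=q_i$ in (1) gives
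$$\mathrm{Reg}\le2\varepsilon T+\frac2\alpha\cdot\widetilde O\Big(\frac K{\sqrt\alpha\,\varepsilon}\Big).$$
Choose $\varepsilon=\sqrt{K/T}\,\alpha^{-3/4}$. If $\varepsilon>1$ or the estimates do not fit in the horizon, the claim follows from $\mathrm{Reg}\le T$.

**Parts (b) and (c).** We show that Algorithm 1 satisfies
$$\mathrm{Reg}\le\widetilde O(\varepsilon T+K\alpha^{-3/2})+\Xi,\qquad\Xi\ge0,\qquad\mathbb E\,\Xi=\widetilde O\big(K/(\alpha\varepsilon)\big).\tag{6}$$
Sorting and Stage 0 take at most $\widetilde O(K/(\alpha\varepsilon))$ queries. We may assume this budget is at most $T$, since otherwise (6) is trivial.

A test in Stage $k$ takes between $2^k$ and $\widetilde O(1/(\alpha\varepsilon_k))$ queries, so there are $O(\log T)$ stages. Let $\mathcal G$ be the event that every subroutine meets its guarantee and every $E_j\le L$. A union bound gives $\mathbb P(\mathcal G^c)=O(1/T)$.

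*Step 1 (the final arm).* Put $y_j=C_j-c_j$. On $\mathcal G$, passing in Stage $k$ implies $y_j>0$, and rejection implies $y_j<\varepsilon_k$. Also, if $i$ is the incumbent when $c_j$ is drawn, then
$$C_i\le c_j\le C_i+(L+2)\varepsilon.$$
Let $i_0$ be the incumbent after Stage 0. Promotions in that stage increase the incumbent's CVaR, so $C_{i_0}\ge C^\star-(L+3)\varepsilon$.

Let $J$ be the largest $j>i_0$ with $y_j>0$, and put $Y=\min\{y_J,\varepsilon\}$. If there is no such $j$, put $J=i_0$ and $Y=\varepsilon$. On $\mathcal G$ we have $C_J\ge C_{i_0}$, and no arm after $J$ is ever promoted. Arm $J$ is the incumbent by the end of the first stage with $\varepsilon_k\le Y$. That takes at most $\sigma=\widetilde O(K/(\alpha Y))$ rounds.

*Step 2 (charging the arms).* Work on $\mathcal G$. If $\sigma>T$, then $\mathrm{Reg}\le\sigma$. Otherwise take $r=q_J$ in (1) and split the sum as follows.

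- The sorting queries contribute $\widetilde O(K\alpha^{-3/2})$.
- Arm $J$ contributes at most $(L+3)\varepsilon T$.
- For $j<J$ we have $q_J\le\hat q_J\le\hat q_j$, so (2) gives $\phi_j(q_J)\ge-1/\kappa$. These arms have no weight after round $\sigma$. Together they contribute $O(\sigma)$.
- For $j>J$ we have $y_j\le0$. By Lemma 1(b), the exposure of $j$ in Stage $k$ is
$$\widetilde O\Big(\frac{\varepsilon_k}{\min\{1,\varepsilon_k+|y_j|\}^2}\Big)\le\widetilde O\Big(1+\frac1{|y_j|}\Big).$$
Each unit of this exposure costs at most $2/\alpha$.

So the first inequality in (6) holds with
$$\Xi=T\,\mathbf 1_{\mathcal G^c}+\min\Big\{T,\ \widetilde O\Big(\frac K{\alpha Y}+\sum_{j\ge2}\frac1{\alpha|y_j|}\Big)\Big\}.$$

*Step 3 (the margins are rarely small).* Each $y_j$ has density at most $1/\varepsilon$, so $\mathbb P(|y_j|\le z)\le2z/\varepsilon$.

For $Y$, condition on the sorting, on the estimates $b$, and on the pass or reject outcomes of Stage 0. Do not condition on the $E_j$. The likelihood of these data factorizes over the $E_j$. Hence the $y_j$ with $j>i_0$ are conditionally independent, with densities proportional to
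$$e^{-y/\varepsilon}\,\mathbf 1\{y\ge a_j\}\,\rho_j(y)$$
for some constants $a_j$. Here $\rho_j(y)\le1$ is the probability of rejection in Stage 0. Since $\sqrt\alpha\le1/2$, Lemma 1 gives $\rho_j(y)\ge1/2$ for $y\le\varepsilon/2$.

Thus, for $z\le\varepsilon/2$ and any $a_j$, the conditional probabilities satisfy
$$\mathbb P(0<y_j\le z)\le2\,\frac{1-e^{-z/\varepsilon}}{1-e^{-1/2}}\,\mathbb P(y_j>0)\le\frac{6z}\varepsilon\,\mathbb P(y_j>0).$$
Multiply by $\prod_{l>j}\mathbb P(y_l\le0)$ and sum over $j>i_0$. This gives $\mathbb P(Y\le z)\le6z/\varepsilon$, which is trivial for $z>\varepsilon/2$. Integrating these tail bounds, with each term of $\Xi$ truncated at $T$, proves (6).

*Step 4 (tuning).* Since $T\ge K/\alpha^2$, we have $K\alpha^{-3/2}\le\sqrt{KT/\alpha}$. For (b), take $\varepsilon=\sqrt{K/(\alpha T)}$. For (c) with $\delta\ge\sqrt\alpha$, take $\varepsilon=\sqrt{K/(\alpha\delta T)}$ and apply Markov's inequality to $\Xi$. Both choices lie in $[1/T,1]$. For $\delta<\sqrt\alpha$, use (a). □

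## C TWO INSTANCES, AND THE PROOF OF THEOREM 3

**Histories.** Keep a purification of everything the learner discards. This changes neither outcome probabilities nor query weights, and it leaves one Kraus operator for each recorded outcome. We write outcomes as discrete. For a continuous random seed, read the corresponding sum as an integral.

A *history* $h$ of length $|h|=t$ lists the outcomes recorded before query $t$. Write $g\preceq h$ if $g$ is a nonempty prefix of $h$, possibly $h$ itself. An *antichain* is a set of histories none of which is a proper prefix of another.

On instance $k$, let $\psi_h^k$ be the unnormalized state just before query $|h|$, and let $Q_h^k$ be that query. Then
$$\mathbb P_k(h)=\|\psi_h^k\|^2,\qquad\psi_{hz}^k=M_{hz}Q_h^k\psi_h^k,\qquad\sum_zM_{hz}^\dagger M_{hz}=I.$$
The operators $M$ do not depend on $k$, and neither do the states with $|h|=1$.

We compare instances that differ at one arm. Let $\Pi$ project the index onto that arm, and define
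$$w^k(h)=\frac{\|\Pi\psi_h^k\|^2}{\|\psi_h^k\|^2},\qquad N^k(h)=\sum_{g\preceq h}w^k(g),$$
with $0/0=0$. The same history can have different exposures on different instances.

**Lemma 7.** *Let instances $a,b$ differ at one arm, whose two oracles are at operator distance at most $D$. Let $A$ be an antichain such that $N^a(g),N^b(g)\le\Lambda$ for every proper prefix $g$ of an element of $A$. Then*
$$\sum_{h\in A}\|\psi_h^a-\psi_h^b\|^2\le2D\Lambda.$$

*Proof.* Let $S$ be the set of nonempty proper prefixes of elements of $A$. For each query type, $(Q_g^a)^\dagger Q_g^b-I$ is supported on the range of $\Pi$ and has norm at most $D$. So the query at $g$ increases the squared distance between the states by at most $2D\|\Pi\psi_g^a\|\|\Pi\psi_g^b\|$. Branching over outcomes preserves the sum of squared distances. Telescoping over $S$ gives
$$\sum_{h\in A}\|\psi_h^a-\psi_h^b\|^2\le2D\sum_{g\in S}\|\Pi\psi_g^a\|\,\|\Pi\psi_g^b\|.$$
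The sum $\sum_{g\in S}\|\Pi\psi_g^a\|^2$ is the expected exposure accumulated on instance $a$ while the history is in $S$. It is at most $\Lambda$, and the same holds for $b$. Apply Cauchy–Schwarz. □

**Proof of Theorem 3.** Put
$$\varepsilon=\min\Big\{\frac1{16},\ \sqrt{\frac{K-1}{1000\,\alpha^{3/2}T}}\Big\}.$$
In instance $0$, arm $1$ is bold and all other arms are capped with $x=-\varepsilon$. Instance $j\ge2$ changes arm $j$ to $x=\varepsilon$. Let $N=\sum_{j\ge2}N_j$. By (1) and (3),
$$\mathrm{Reg}\ge\min\{N/(3\alpha),\,T\varepsilon\}\ \text{ on instance }0,\qquad\mathrm{Reg}\ge\min\{T\varepsilon,\,2\varepsilon(T-N_j)\}\ \text{ on instance }j.$$

Suppose that $\mathbb P(\mathrm{Reg}\ge T\varepsilon)\le1/10$ on all these instances. Then $\mathbb P_0(N<3\alpha T\varepsilon)\ge0.9$, and $\mathbb P_j(N_j>T/2)\ge0.9$ for every $j\ge2$.

Choose $j$ with $\mathbb E_0[N_j\mathbf 1\{N<3\alpha T\varepsilon\}]\le3\alpha T\varepsilon/(K-1)$, and put $n=30\alpha T\varepsilon/(K-1)\le T/2$. Markov's inequality gives $\mathbb P_0(N_j>n)\le0.2$, while $\mathbb P_j(N_j>n)\ge0.9$.

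Apply Lemma 7 to the histories whose last outcome names arm $j$ for the $(\lfloor n\rfloor+1)$-th time. By (4) we may take $D=4\sqrt\alpha\,\varepsilon$ and $\Lambda=n$. Then
$$\tfrac14<(\sqrt{0.9}-\sqrt{0.2})^2\le8\sqrt\alpha\,\varepsilon n=\frac{240\,\alpha^{3/2}T\varepsilon^2}{K-1}\le0.24,$$
a contradiction. □

## D PROOF OF LEMMA 6

All histories here have length at most $\tau$. Define the *front* of a history by
$$f(h)=\max\{k\le m:\ N^0(h),\dots,N^k(h)\le\Lambda\},$$
with $f(h)=-1$ if $N^0(h)>\Lambda$. The empty history has front $m$. The front never increases as a history is extended.

*Step 1 (reaching the front).* Fix $t\le\tau$. For a dyadic interval $[a,b]\subseteq[0,m]$ with integer endpoints, Lemma 7 gives
$$\sum_{|h|=t,\ f(h)\ge b}\|\psi_h^a-\psi_h^b\|^2\le2(b-a)\frac\theta m\Lambda.$$
The intervals of each of the $\ell+1$ possible lengths contribute at most $2\theta\Lambda$ in total. Every interval $[0,f(h)]$ is a concatenation of at most $\ell+1$ dyadic intervals. By Cauchy–Schwarz and (5),
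$$\sum_{|h|=t,\ f(h)\ge0}\|\psi_h^{f(h)}-\psi_h^0\|^2\le2(\ell+1)^2\theta\Lambda\le10^{-4}.\tag{7}$$
In particular, $\sum_{|h|=t,\,f(h)\ge0}\|\psi_h^{f(h)}\|^2\le2$.

Let $\tau_k$ be the number of rounds $t\le\tau$ at which the front equals $k$. Summing the last inequality over $t$ gives
$$\sum_{k=0}^m\mathbb E_k\,\tau_k\le2\tau.\tag{8}$$
Note that each expectation in (8) is taken on a different instance.

*Step 2 (one step past the front).* We claim that, for every $t\le\tau$,
$$\sum_{|h|=t,\ 0\le f(h)<m}\|\psi_h^{f(h)+1}-\psi_h^{f(h)}\|^2\le10^{-4}.\tag{9}$$
Fix $0\le k<m$. For $u\ge1$, let $A_u$ consist of the histories $g$ with $f(g)=k$ that have exactly $u$ prefixes of front $k$, counting $g$ itself. Each $A_u$ is an antichain. Put
$$\xi_h=\psi_h^{k+1}-\psi_h^k,\qquad v_u=\sum_{g\in A_u}\|\Pi\psi_g^k\|^2.$$
Proper prefixes of elements of $A_1$ have front at least $k+1$. So Lemma 7 gives
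$$\sum_{g\in A_1}\|\xi_g\|^2\le2\theta\Lambda/m.$$
The difference then evolves according to
$$\xi_{gz}=M_{gz}\big(Q_g^{k+1}\xi_g+e_g\big),\qquad e_g=(Q_g^{k+1}-Q_g^k)\psi_g^k,\qquad\|e_g\|\le\frac\theta m\|\Pi\psi_g^k\|.$$

Let $H=\{h:|h|=t,\ f(h)=k\}$. For $h\in H$, unroll this recursion back to the unique prefix of $h$ in $A_1$. This writes $\xi_h$ as a propagated initial difference, plus one propagated term $e_g$ for each $u$ such that $h$ has a proper prefix $g\in A_u$.

Propagating a vector from one history to an antichain of its extensions does not increase the total squared norm. For fixed $u$, different elements of $A_u$ have disjoint sets of extensions. Minkowski's inequality over $H$ therefore gives
$$\Big(\sum_{h\in H}\|\xi_h\|^2\Big)^{1/2}\le\sqrt{\frac{2\theta\Lambda}m}+\frac\theta m\sum_{u=1}^\tau\sqrt{v_u}.\tag{10}$$

Along any history, the weights $w^k$ at the rounds of front $k$ sum to at most $\Lambda$. At these rounds, $u\le\tau_k$. Hence $\sum_uuv_u\le\Lambda\,\mathbb E_k\tau_k$, and
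$$\Big(\sum_u\sqrt{v_u}\Big)^2\le\Big(\sum_{u\le\tau}\frac1u\Big)\Big(\sum_uuv_u\Big)\le(1+\ln\tau)\,\Lambda\,\mathbb E_k\tau_k.$$
Square (10), sum over $k$, and use (8). The left side of (9) is at most
$$4\theta\Lambda+\frac{4\theta^2\Lambda\tau(1+\ln\tau)}{m^2}\le8\cdot10^{-5},$$
which proves the claim.

*Step 3 (the first exposed instance carries mass).* Let $B=\{h:|h|=\tau,\ 0\le f(h)<m\}$. Define a measure on $B$ by $\mu(h)=\mathbb P_{f(h)+1}(h)$.

If $f(h)=m$, then $N^m(h)\le\Lambda$. So (7) and the hypothesis on instance $m$ give, at time $\tau$,
$$\mathbb P_0(f=m)\le(\sqrt{0.05}+0.01)^2\le0.06.$$
The hypothesis on instance $0$ now gives $\mathbb P_0(B)\ge0.89$. By (7), (9) and the triangle inequality,
$$0.85\le(\sqrt{0.89}-0.02)^2\le\mu(B)\le1.02^2\le2.$$

*Step 4 (its exposure is intermediate).* Let $h\in B$ and $k=f(h)$. By the definition of the front,
$$\Lambda<N^{k+1}(h)\le\Lambda+\sum_{g\preceq h,\ f(g)=k}w^{k+1}(g).$$
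Multiply by $\mu(h)$ and sum over $B$. The length-$\tau$ extensions of $g$ have total $\mathbb P_{k+1}$-mass $\mathbb P_{k+1}(g)$. Therefore
$$\sum_{h\in B}\mu(h)N^{f(h)+1}(h)\le2\Lambda+\sum_{k=0}^{m-1}\ \sum_{g:\,f(g)=k}\|\Pi\psi_g^{k+1}\|^2.$$
Use $\|\Pi\psi_g^{k+1}\|^2\le2\|\Pi\psi_g^k\|^2+2\|\psi_g^{k+1}-\psi_g^k\|^2$. For each $k$, the first terms sum to at most $2\Lambda$. For each length of $g$, the second terms sum to at most $2\cdot10^{-4}$, by (9). The right side is thus at most
$$2\Lambda+2m\Lambda+2\cdot10^{-4}\tau\le10^{-3}\tau.$$
By Markov's inequality, the histories in $B$ with $N^{f(h)+1}(h)>\tau/2$ have $\mu$-mass at most $0.002$. Grouping the others by their front gives
$$\sum_{k=1}^m\mathbb P_k(\Lambda<N\le\tau/2)\ge0.85-0.002\ge\tfrac12.\qquad\square$$

## E PROOF OF THEOREM 4

If $R<R_0$, replace $R_0$ by $R$. The hypotheses still hold and the product only decreases. So assume $R_0\le R$. Put $A=10^6$ and $\delta_*=\max\{\delta,\sqrt\alpha\}$.

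**Case 1: $R\le T/(2A)$.** Let arm $2$ be capped with parameter $x$, and let all other arms be bold. By (1) and (3),
$$\mathrm{Reg}\ge\min\Big\{Tx_++\frac{N_2}{3\alpha},\ \ T(-x)_++\frac{T-N_2}{16}\Big\}.\tag{11}$$
Set
$$\varepsilon=2R_0/T\le1/16,\qquad\Lambda=3\alpha R,\qquad\tau=\lceil AR\rceil\le2AR\le T.$$
Let $m=2^\ell$ be the largest power of two not exceeding $\min\{1/(4\delta),1/\sqrt\alpha\}$. Then $m\ge1/(8\delta_*)$ and $\ell+1=O(\log T)$.

Instance $k$ has $x=-\varepsilon+2\varepsilon k/m$. By (4) we may take $\theta=4\sqrt\alpha\,\varepsilon=8\sqrt\alpha R_0/T$. Let $N$ be the exposure of arm $2$ in the first $\tau$ rounds.

If $\mathrm{Reg}\le R$, then (11) gives $N_2\le\Lambda$ or $T-N_2\le16R$. In the second case, $N\ge\tau-16R>\tau/2$. Hence
$$\sum_{k=1}^m\mathbb P_k(\Lambda<N\le\tau/2)\le m\delta\le1/4.\tag{12}$$

On instance $0$, the second entry of (11) is at least $2R_0$, so $\mathrm{Reg}\le R_0$ forces $N\le\Lambda$. On instance $m$, the first entry is at least $2R_0$, so $\mathrm{Reg}\le R_0$ forces $N>\tau/2>\Lambda$. Both endpoint hypotheses of Lemma 6 therefore hold.

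By (12) the conclusion of that lemma fails, so (5) must fail. The third entry of (5) is at most $3\sqrt\alpha/A<10^{-5}$. Thus
$$\frac{24(\ell+1)^2\alpha^{3/2}R_0R}T>10^{-5}\qquad\text{or}\qquad\frac{384A\,\alpha^2(R_0R)^2(1+\ln T)}{m^2T^2}>10^{-5}.$$
The first alternative gives $R_0R=\Omega(T/(\alpha^{3/2}\log^2T))$. The second gives $R_0R=\Omega(T/(\alpha\delta_*\sqrt{\log T}))$. Since $\delta_*\ge\sqrt\alpha$, either one proves the theorem in this case.

**Case 2: $R>T/(2A)$.** It suffices to show that $R_0=\Omega(\alpha^{-3/2}/\log T)$. If $R_0>T/(2A)$, this follows from $T\ge\alpha^{-2}$. Otherwise apply Case 1 with both bounds equal to $R_0$ and with $\delta=1/20$. It gives
$$R_0^2=\Omega\Big(\frac T{\alpha\log^2T}\Big)=\Omega\Big(\frac1{\alpha^3\log^2T}\Big),$$
as required. □
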